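\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title{Forward--Backward Selection of Near-Optimal Subsets from Any
Finite Dictionary of Damped Exponentials on the Half-Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward--backward greedy methods such as CoGEnT remove atoms to keep a
representation short. When the atoms are highly correlated, their
analysis does not compare the result with the shortest representation.
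We give a selection method with such a guarantee for damped
exponentials, with error measured in $\ell_2$ on the half-line
(equivalently, in the $H^2$ norm). Given any finite set of poles in the
open unit disc, any signal and any $k$, a deterministic algorithm selects
$O(k/\eps)$ \emph{of the given poles} whose squared least-squares error
is at most $1+\eps$ times that of the best $k$. For rational data it runs
in time polynomial in the input length and $1/\eps$. Nothing is assumed
about separation, conditioning, coefficient size or noise. For general
dictionaries, such a guarantee is ruled out under a standard complexity
assumption. The proof turns subset selection into a covering problem in
the disc, using an averaged form of Wolff's corona estimate. As the
backward step of a conditional gradient scheme, the algorithm stably
recovers every $k$-sparse signal in such a dictionary of $N$ atoms from
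$O(k\log N)$ Gaussian measurements, with linear convergence and $O(k)$
atoms. It also selects near-optimal ADI shifts for dissipative Lyapunov
equations. Undamped exponentials on a flat finite window are not covered.
\end{abstract}

\section{Introduction}

Many signals are well described by a few elements of a known collection
of atoms. The collection often comes from sampling a physical parameter
finely, or from the earlier iterations of a greedy method. In both cases
it contains atoms that are almost linearly dependent, and it is hard to
decide which ones to keep.

Rao, Shah and Wright \cite{cogent} address this difficulty in CoGEnT, a
conditional gradient method with a backward step that prunes the current
basis. They prove that pruning preserves the $O(1/T)$ convergence rate.
Their experiments on moment problems show that it also removes many
spurious frequencies. Their theory leaves open the question that
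motivates the step:

\begin{quote}
If $k$ of the available atoms describe the signal to some accuracy, can
we efficiently find $O(k)$ of them that describe it about as well?
\end{quote}

This is an instance of a basic problem of sparse approximation
\cite{temlyakov}. A projection of this kind is also the subroutine that
recovery methods for redundant dictionaries take as given
\cite{dnw,his}. In general the answer is negative. Best subset selection
is NP-hard \cite{natarajan}. Unless NP has randomized quasi-polynomial
algorithms, it remains hard when the support may grow by any
polylogarithmic factor and an exact fit is promised \cite{fkt}.

We show that the answer is positive for \emph{every} finite dictionary of
damped exponentials on the half-line, however its poles are clustered.
This class appears in several forms.
\begin{itemize}
\item \textbf{System identification and modal truncation.} The atoms are
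stable single-pole systems, as in \cite{sbtr}, and the loss is the $H^2$
error.
\item \textbf{Moment problems with damping.} The atoms are decaying
sinusoids or real decays. Undamped sinusoids under an exponential window
give the same problem.
\item \textbf{Cauchy Gram matrices.} The functions $e^{-\lambda t}$ in
$L^2(0,\infty)$ and the powers $t^{\lambda-1/2}$ in $L^2(0,1)$, with
$\operatorname{Re}\lambda>0$, have Gram matrix
$1/(\lambda_i+\bar\lambda_j)$. A Cayley transform and a rescaling of the
atoms reduce them to our setting.
\end{itemize}

\subsection{Preliminaries and Notation}

Let $\D$ be the open unit disc and $\T$ the unit circle. Integrals over
$\T$ use normalized arc length. We identify a sequence
$(y_t)_{t\ge0}\in\ell_2$ with the function $y(z)=\sum_t y_tz^t$ in the
Hardy space $H^2$. For $a\in\D$, put
\[
\kappa_a(z)=\frac1{1-\bar az},\qquad
e_a=\sqrt{1-|a|^2}\,\kappa_a,\qquad
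b_a(z)=\frac{z-a}{1-\bar az},\qquad
\beta_a(z)=|b_a(z)|^2 .
\]
The atom $\kappa_a$ is the sequence $(\bar a^{\,t})$, and we call $a$ its
node. We have $\la y,\kappa_a\ra=y(a)$ and $\|e_a\|=1$.

For finite $S\subset\D$, let $K_S$ be the span of
$\{\kappa_a:a\in S\}$, let $P_S$ be the orthogonal projector onto $K_S$,
and let $B_S=\prod_{a\in S}b_a$ be the Blaschke product with zeros $S$.
Write $M_\phi$ for multiplication by $\phi$ on $H^2$, so that
$M_\phi^*\kappa_a=\overline{\phi(a)}\kappa_a$. Since
$K_S^\perp=B_SH^2$ and $|B_S|=1$ on $\T$, we have the classical identity
\begin{equation}\label{eq:proj}
I-P_S=M_{B_S}M_{B_S}^* .
\end{equation}

Fix a set $Z\subset\D$ of $N$ nodes and signals $y^1,\dots,y^d\in H^2$
that are to share their atoms. The main case is $d=1$. The selection
problem is
\begin{equation}\label{eq:problem}
f_k^*=\min_{S\subset Z,\ |S|\le k}f(S),\qquad
f(S)=\sum_{j=1}^d\|y^j-P_Sy^j\|^2,
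\end{equation}
where $1\le k\le N$. The input consists of $Z$ and the correlation matrix
$\Gamma_{ab}=\sum_jy^j(a)\overline{y^j(b)}$, $a,b\in Z$. We call complex
data \emph{rational} if their real and imaginary parts are rational.

\subsection{Past Work: Greedy Selection and Exponential Fitting}

Orthogonal matching pursuit competes with the best $k$ atoms in $O(k)$
steps under a restricted isometry assumption on the dictionary
\cite{cdd}. Guarantees for forward--backward selection depend on
restricted eigenvalues \cite{tzhang,lfy}, or on a related condition
number for general atomic sets \cite{thzhang}. Subset selection is also
tractable for certain banded or tree-structured covariance matrices
\cite{daskempe}. Our Gram matrices are dense, and their $2\times2$
principal submatrices can be arbitrarily close to singular.

Adding one atom at a time does fail here. Take nodes $\pm\eta$ and $J$
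decoys $a_j=\rho e^{2\pi ij/J}$, and let $y=z+\gamma\sum_je_{a_j}$. As
$\eta\to0$ and $\rho\to1$, the decoy atoms become orthonormal and
orthogonal to $1$ and $z$. The pair $\pm\eta$ then achieves squared error
$J\gamma^2$, which is as small as we wish. Each member of the pair is
useless alone. Forward selection by correlation or by decrease in error,
with least-squares refitting, therefore takes all $J$ decoys while the
error stays near one.

Much is known when the exponents are free. The Adamyan--Arov--Krein
theorem gives optimal approximation in the Hankel norm \cite{aak}, and
interpolatory methods seek stationary points in $H^2$ \cite{gab}.
Results without separation include recovery from Gaussian measurements
\cite{cqxy}, near-minimax denoising \cite{ostrovskii}, learning of
Fourier-sparse signals \cite{ccsw}, and structured approximation of
positive semidefinite Hankel matrices \cite{kms}. None of these restricts
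its output to a list supplied by the user. That restriction adds a
combinatorial problem: one unlisted pole may need many listed poles to
imitate it, and one group of listed poles may imitate several others at
once. We know of no earlier polynomial-time method for
\eqref{eq:problem} that achieves constant-factor error with a number of
atoms bounded in terms of $k$ alone.

\subsection{Enhancement (Convex Relaxation) Steps}

By \eqref{eq:proj}, the distance from the test atom $e_z$ to $K_S$ is
$|B_S(z)|$. Its logarithm is a sum over $S$. Approximating a single test
atom is thus a linear covering constraint on the indicator vector of $S$.
The error for a general signal has no such additive form.

We relax the indicator of $S$ to a vector of weights $m$, and the
projector $P_S$ to an operator $X$. We tie the two together only through
covering constraints for test atoms. The main analytic fact is that this
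suffices. If a random set does much better than $X$ on each test atom,
then it does nearly as well as $X$ on every signal
(Lemma~\ref{lem:wolff}).

The proof of that fact adapts Wolff's argument for the corona and ideal
theorems \cite[Ch.~VIII]{garnett}. It uses Uchiyama's lemma in the manner
of Treil and Wick \cite{treilwick}. The description of $I-X$ by a
positive kernel is standard in interpolation theory \cite{aglermccarthy}.

\subsection{Forward and Backward Steps}

Rounding multiplies the weights by a large constant and treats them as
probabilities. This is impossible for a node whose weight is already
large, because an atom cannot be used twice. We therefore place heavy
nodes in an active set, account for them exactly, and solve the
relaxation again for the residual. The new weights may bring nodes into
the active set or take them out.

Treating heavy variables separately, with truncated covering constraints
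for the rest, follows the knapsack-cover method \cite{carr,ky}. Our
termination argument is that of the relaxation method for linear
inequalities \cite{motzkin}.

\subsection{Outline of the Paper}

Section~\ref{sec:algo} gives the algorithm, and Section~\ref{sec:results}
states its guarantees. Section~\ref{sec:apps} treats finite records and
shift selection. Section~\ref{sec:cs} treats reconstruction from linear
measurements. Proofs are in the appendix.

\section{Algorithm}\label{sec:algo}

Replacing each $y^j$ by $P_Zy^j$ subtracts a nonnegative constant from
$f$. A multiplicative guarantee for the new problem implies the same
guarantee for the old one, so we assume $y^j\in K_Z$. Write $x\otimes y$
for the operator $u\mapsto\la u,y\ra x$, and set
\[
Y=\sum_jy^j\otimes y^j,\qquad Y_S=M_{B_S}^*YM_{B_S}.
\]
Both are computed from $Z$ and $\Gamma$ by rational linear algebra in the
basis $(\kappa_a)_{a\in Z}$. By \eqref{eq:proj},
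\begin{equation}\label{eq:cond}
f(S\cup R)=\tr Y_S(I-P_R)\qquad\text{if }R\cap S=\emptyset .
\end{equation}

We may assume that $1/\eps$ is an integer. The parameters are
\[
\eps_0=\frac\eps8,\qquad \alpha=\frac{441}{\eps_0},\qquad
\Lambda=400(\alpha+3),\qquad L=\Lambda(k+1),\qquad
\delta=\frac1{2\Lambda},\qquad \sqrt\eta=\frac{\delta^2}{16(k+1)} .
\]
Cramer's rule provides an integer $\ell\ge1$, polynomial in the input
length, such that $\tr Y\le2^\ell$ and every nonzero value of $f$ is at
least $2^{-\ell}$. Let $\bar U$ be the least integer for which
$\theta:=2^{2-\bar U}\le2^{-2\ell}/\Lambda$.

\emph{The relaxation.} For a Hermitian operator
$X=\sum_{a,b\in Z}X_{ab}\,\kappa_a\otimes\kappa_b$, define
\[
W_X(z,\zeta)=1-(1-z\bar\zeta)\la X\kappa_\zeta,\kappa_z\ra,\qquad
w(z)=W_X(z,z)=1-\la Xe_z,e_z\ra .
\]
With $D(z)=\prod_{a\in Z}(1-\bar az)$, the function
$D(z)\overline{D(\zeta)}W_X(z,\zeta)$ is a polynomial of degree at most
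$N$ in each of $z$ and $\bar\zeta$. We call $X$ \emph{admissible} if its
coefficient matrix is positive semidefinite. This is a linear matrix
inequality of order $N+1$. Every $P_A$ with $A\subset Z$ is admissible,
since $W_{P_A}(z,\zeta)=B_A(z)\overline{B_A(\zeta)}$.

Given an active set $S\subset Z$ and weights $m\in\mathbb R^Z$, put
\[
s(z)=\sum_{a\in Z\setminus S}m_a(1-\beta_a(z)),\qquad
\mu_j(z)=\sum_{a\in Z\setminus S:\ \beta_a(z)\le2^{-j}}m_a .
\]
For an error threshold $F>0$, let $\mathcal C(S,F)$ be the set of pairs
$(m,X)$ that satisfy the following for all $z\in\D$ and all integers
$1\le U\le\bar U$:
\begin{align}
&m\ge0,\qquad \textstyle\sum_{a\in Z}m_a\le k+1,\label{c1}\\
&X\text{ is admissible},\qquad \tr Y_S(I-X)\le F,\label{c2}\\
&w(z)\ge2^{-\bar U},\qquad w(z)+s(z)\ge1-1/\Lambda,\label{c3}\\
&2^{U+1}w(z)+\frac1U\Big(2s(z)+\sum_{j=1}^U\mu_j(z)\Big)\ge1.\label{c4}
\end{align}
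For fixed $z$ and $U$, the last two lines are linear in $(m,X)$, so
$\mathcal C(S,F)$ is closed and convex. Constraint \eqref{c4} says that
$U$ bits of accuracy on $e_z$ must be paid for with weight. It caps the
credit given to each node, so a tiny weight very near $z$ is not enough.

\begin{algorithm}[H]
\caption{SELECT$(Z,Y,k,F)$}\label{alg:select}
\begin{algorithmic}[1]
\STATE $m\leftarrow0$;
\FOR{at most $8\Lambda^2k+1$ rounds}
\STATE $S\leftarrow\{a\in Z:m_a>\delta\}$; \COMMENT{FORWARD AND BACKWARD}
\STATE Find $(m',X)\in\mathcal C(S,F)$ minimizing $\|m'-m\|_2^2$ to
within $\eta$, or report failure; \COMMENT{ENHANCEMENT}\label{step:proj}
\STATE If $\|m'-m\|_2\le\delta$, return ROUND$(S,m')$;
\STATE $m\leftarrow m'$;
\ENDFOR
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

\emph{Rounding.} When ROUND is called, every $a\in Z\setminus S$ has
$p_a:=\Lambda m'_a\le1$. We form two subsets of $Z\setminus S$.
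\begin{itemize}
\item List the nodes in quadtree order, so that those in any half-open
dyadic square of side at most one are consecutive. Put a node in $R_0$
when adding its $p_a$ increases the integer part of the running sum. This
is spatially balanced systematic sampling \cite{stevens}.
\item Put each node in $R_1$ independently with probability $p_a$.
\end{itemize}
Let $R=R_0\cup R_1$ and $\bar p=\sum_ap_a\le L$, and define
\[
\Psi=\frac{f(S\cup R)}F+\frac{(|R_1|-\bar p)^2}{L^2}.
\]
The randomness is removed by one pass of keep-or-delete decisions.

\begin{algorithm}[H]
\caption{ROUND$(S,m')$}\label{alg:round}
\begin{algorithmic}[1]
\STATE Compute $R_0$;
\FOR{each $a\in Z\setminus S$ with $0<p_a<1$}
\STATE Fix $a\in R_1$ or $a\notin R_1$, whichever gives the smaller
expectation of $\Psi$ given the decisions so far;
\ENDFOR
\STATE Return $S\cup R_0\cup R_1$.
\end{algorithmic}
\end{algorithm}

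The complete procedure, called TRUNCATE, runs
Algorithm~\ref{alg:select} with $F=\eps_02^{-\ell}(1+\eps_0)^i$ for
$i=0,1,\dots$, up to the first value above $2^{\ell+1}$. It returns the
set with the smallest $f$ among the successful runs. Unlike the backward
steps in \cite{cogent}, it places no bound on the sum of the
coefficients. The example in the introduction shows that a good short
representation may need very large ones.

\section{Convergence and Approximation Results}\label{sec:results}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$Z\subset\D$ be finite, let $y^1,\dots,y^d\in H^2$, and suppose that $Z$
and $\Gamma$ are rational. For $1\le k\le|Z|$ and $\eps\in(0,1]$,
TRUNCATE returns a set $\hat S\subset Z$ with
\[
|\hat S|\le Ck/\eps,\qquad f(\hat S)\le(1+\eps)f_k^* .
\]
It is deterministic, and its running time is polynomial in $1/\eps$ and
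the bit length of $(Z,\Gamma)$.
\end{theorem}

There is no additive error. The bound on the number of atoms does not
involve $N$, the positions of the nodes, or the signal-to-noise ratio.
The geometry of $Z$ affects the running time only through the number of
bits needed to write it down.

The central step is that rounding loses almost nothing, simultaneously
for all signals.

\begin{theorem}\label{thm:round}
Let $(m,X)\in\mathcal C(S,F)$, with $m_a\le1/\Lambda$ for all
$a\in Z\setminus S$. Form the random set $R$ as in
Section~\ref{sec:algo} from $p_a=\Lambda m_a$. Then, as operators on
$H^2$,
\[
\E(I-P_R)\preceq(1+\eps_0)(I-X).
\]
In particular, $\E f(S\cup R)\le(1+\eps_0)F$.
\end{theorem}

\section{Applications}\label{sec:apps}

\subsection{Moment Problems on a Finite Record}

Theorem~\ref{thm:main} applies to an ordinary Vandermonde least-squares
problem once the record is long compared with $k$ decay times.

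\begin{corollary}\label{cor:finite}
Let $y\in\C^n$ and $Z$ be rational, with $|a|\le\rho<1$ for all $a\in Z$.
Let $\sigma$ be the least $\ell_2$ error in fitting $y$ by $k$ of the
vectors $(\bar a^{\,t})_{0\le t<n}$, $a\in Z$. Suppose that
$\chi:=3^ke^{-n(1-\rho)/2}\le1/2$. Then for $\eps\in(0,1]$ one can find
$O(k/\eps)$ of these vectors with squared error at most
$(1+\eps)\sigma^2+3\chi^2\|y\|^2$, in time polynomial in $1/\eps$ and the
input length.
\end{corollary}

Multiplying data and atoms by $\rho^t$ gives the same statement for any
finite set of undamped frequencies, in the weighted norm
$(\sum_{t<n}\rho^{2t}|y_t|^2)^{1/2}$.

\subsection{Shift Selection}

The theorem also applies to matrices, which need not be normal.

\begin{corollary}\label{cor:adi}
Let $T$ be a square matrix with $\|T\|\le1$ and spectral radius less than
one, and let $V$ be a matrix with as many rows as $T$. Let $T$, $V$ and
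the finite set $Z\subset\D$ be rational. For $\eps\in(0,1]$ one can find
$\hat S\subset Z$ with $|\hat S|=O(k/\eps)$ and
\[
\|B_{\hat S}(T)V\|_F^2\le(1+\eps)
\min_{S\subset Z,\ |S|\le k}\|B_S(T)V\|_F^2,
\]
in time polynomial in $1/\eps$ and the input length.
\end{corollary}

Consider the Lyapunov equation $HQ+QH^*+VV^*=0$ with $H+H^*\prec0$, and
take $T=(I+H)(I-H)^{-1}$. Each $b_a(T)$ is a unimodular multiple of an
alternating direction implicit (ADI) factor $(H-\bar pI)(H+pI)^{-1}$. The
quantity $\|B_S(T)V\|_F^2$ is the trace of the ADI residual \cite{bks}.
The corollary therefore selects a near-optimal set of distinct shifts
from any list of candidates.

\section{Reconstruction from Linear Measurements}\label{sec:cs}

We return to the observation model of \cite{cogent}. Let $Z$ be rational,
let $x^*$ be a combination of $k$ atoms with nodes in $Z$, and observe
\[
\mathbf b=\Phi x^*+\mathbf e,\qquad \Phi:K_Z\to\C^n,\qquad
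\|\mathbf e\|\le\nu,
\]
where $\nu$ is known. For the forward steps we use the larger atomic set
$\A=\{\lambda P_Ze_z:z\in\D,\ |\lambda|=1\}$. The atomic norm
$\|\cdot\|_\A$ on $K_Z$ is the gauge of its closed convex hull, and its
dual norm is
\[
\|u\|_*=\max_{z\in\D}\sqrt{1-|z|^2}\,|u(z)| .
\]
A forward step is one such maximization, in two real variables.

Let $C$ be the constant of Theorem~\ref{thm:main}. By
Lemma~\ref{lem:bern} in the appendix, there is an absolute constant
$c\ge1$ such that $\|x\|_\A\le c\sqrt k\,\|x\|$ whenever $x$ uses at most
$(C+1)k$ nodes of $Z$. Put $K=100c^2k$. Start with $x_0=0$ and
$\Delta_0=2(\|\mathbf b\|+\nu)$, and repeat the following for
$t=0,1,\dots$
\begin{enumerate}
\item \emph{Forward.} Starting from zero, take $\lceil36K\rceil$
conditional gradient steps on
\[
\min_h\ \tfrac12\|\mathbf b-\Phi x_t-\Phi h\|^2
\quad\text{s.t.}\quad\|h\|_\A\le\tau:=c\sqrt k\,\Delta_t .
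\]
Round $x_t+h$ to $\tilde x\in K_Z$ with rational coefficients, moving it
by at most $\Delta_t/200$.
\item \emph{Backward.} Apply TRUNCATE to $\tilde x$ with $\eps=1$. Set
$x_{t+1}=P_{\hat S}\tilde x$ and $\Delta_{t+1}=\Delta_t/2+10\nu$.
\end{enumerate}

\begin{theorem}\label{thm:cs}
There are absolute constants $C_1,c_1>0$ such that the following holds.
Suppose that, in an orthonormal basis of $K_Z$, the entries of $\Phi$ are
independent circular complex Gaussians of variance $1/n$, and that
$n\ge C_1k\log(2N)$. With probability at least $1-4e^{-c_1n}$, for all
$x^*$ and $\mathbf e$ as above and all $t$, the iterate $x_t$ uses at
most $Ck$ nodes of $Z$ and
\[
\|x_t-x^*\|\le2^{-t}\Delta_0+20\nu .
\]
\end{theorem}

Each round takes $O(k)$ forward steps and one backward step. The
alternation follows the approximate-projection schemes of
\cite{dnw,his}, and Theorem~\ref{thm:main} supplies the projection onto
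the dictionary.

\section{Conclusion}

For damped exponentials on the half-line, a backward step can compete
with the best subset of the available atoms, in polynomial time and
without any incoherence assumption. The result is one of complexity
theory: the constants are large, and the enhancement step uses the
ellipsoid method. We do not obtain exactly $k$ atoms. We also do not
treat undamped frequencies on a flat finite window, the case tested in
\cite{cogent}, because \eqref{eq:proj} fails there.

\appendix

Throughout, $S^*$ is an optimal set in \eqref{eq:problem} and $m^*$ is
its indicator vector.

\subsection{Properties of the Relaxation}

If $X$ is admissible, factoring its coefficient matrix gives
$W_X(z,\zeta)=\sum_{j=0}^Nv_j(z)\overline{v_j(\zeta)}$, where each $v_j$
is a polynomial divided by $D$. The vector $v=(v_j)$ is analytic near
$\overline\D$, and $w=|v|^2$. The factor $1-|z|^2$ in $W_X(z,z)$ shows
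that $w=1$ on $\T$. Hence $w\le1$ in $\D$, by subharmonicity. Testing on
pairs $\kappa_\zeta,\kappa_z$ gives
\begin{equation}\label{eq:factor}
I-X=\sum_jM_{v_j}M_{v_j}^* .
\end{equation}
Since $\sum_j\|M_{v_j}^*y\|^2\le\int_\T|v|^2|y|^2=\|y\|^2$, we have
$0\preceq X\preceq I$. In particular, $\mathcal C(S,F)$ is compact.

\begin{lemma}\label{lem:valid}
Suppose that $F\ge f_k^*+\eps_02^{-\ell}$. For any $S\subset Z$, put
$A=S^*\setminus S$ and
\[
X^\circ=(1-\theta)P_A+\frac\theta{2N}\sum_{a\in Z}P_{\{a\}} .
\]
The coefficient matrix associated with $W_{X^\circ}$ is positive
definite. Moreover, $(m,X)\in\mathcal C(S,F)$ whenever
$m\in m^*+[0,1/N]^Z$, $X$ is admissible, and
$\|X-X^\circ\|\le\theta/4$.
\end{lemma}

\begin{proof}
We have
\[
W_{X^\circ}(z,\zeta)=(1-\theta)B_A(z)\overline{B_A(\zeta)}+\frac\theta2
+\frac\theta{2N}\sum_{a\in Z}b_a(z)\overline{b_a(\zeta)} .
\]
The $N+1$ functions $1$ and $b_a$, $a\in Z$, are linearly independent,
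because the $b_a$ have distinct poles on the Riemann sphere. This proves
positive definiteness.

Constraint \eqref{c1} is immediate. By \eqref{eq:cond} and
$\tr Y_S\le\tr Y$,
\[
\tr Y_S(I-X)\le f(S\cup S^*)+2\theta\tr Y\le f_k^*+\eps_02^{-\ell},
\]
which gives \eqref{c2}. Next,
\[
w\ge(1-\theta)|B_A|^2+\theta/4,\qquad
|B_A|^2=\prod_{a\in A}\beta_a\ge1-\sum_{a\in A}(1-\beta_a)\ge1-s .
\]
These give \eqref{c3}, since $\theta/4=2^{-\bar U}$ and
$\theta\le1/\Lambda$.

For \eqref{c4}, if $|B_A(z)|^2>2^{-U}$ then $2^{U+1}w(z)\ge1$. Otherwise
$\sum_{a\in A}\min\{\log_2(1/\beta_a(z)),U\}\ge U$, and it suffices to
note that
\[
\min\{\log_2(1/\beta),U\}\le2(1-\beta)
+\#\{1\le j\le U:\beta\le2^{-j}\}\qquad(0\le\beta\le1).
\]
For $\beta\ge1/2$ this follows from convexity of $\log_2(1/\beta)$. For
$\beta<1/2$ it follows from $2(1-\beta)\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

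We first show that $R$ does much better than $X$ on each test atom.

\begin{lemma}\label{lem:point}
Under the hypotheses of Theorem~\ref{thm:round},
$\E|B_R(z)|\le2\,w(z)^{\Lambda/400}$ for every $z\in\D$.
\end{lemma}

\begin{proof}
Fix $z$, and note that $|B_R|\le\min\{|B_{R_0}|,|B_{R_1}|\}$. By
independence and $1-\sqrt\beta\ge(1-\beta)/2$,
\begin{equation}\label{eq:random}
\E|B_{R_1}(z)|=\prod_{a\in Z\setminus S}
\Big(1-p_a\big(1-\sqrt{\beta_a(z)}\big)\Big)\le e^{-\Lambda s/2}.
\end{equation}

For $R_0$ we claim that
\begin{equation}\label{eq:net}
\#\{a\in R_0:\beta_a(z)\le2^{8-j}\}\ge\Lambda\mu_j(z)-4\qquad(j\ge9).
\end{equation}
Let $r=2^{-j/2}<1/16$ and $h=1-|z|^2$. The number $|1-\bar az|$ differs
from $h$ by at most $|a-z|$. So $|b_a(z)|\le r$ implies
$|a-z|\le\varrho:=rh/(1-r)$. This Euclidean disc meets at most four
dyadic squares with side in $(2\varrho,4\varrho]$. Each node $a$ in these
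squares has $|a-z|\le7\varrho\le8rh\le h/2$, and hence
$|b_a(z)|\le16r$. The nodes of a square are consecutive and all
$p_a\le1$, so the number of them in $R_0$ is at least their total
$p$-weight minus one. Summing over the squares proves \eqref{eq:net}.

If $w>1/8$, then $\ln(1/w)\le3(1-w)$. By \eqref{c3} and
\eqref{eq:random},
$\E|B_R|\le e^{1/2}e^{-\Lambda(1-w)/2}\le2w^{\Lambda/6}$.

If $w\le1/8$, take $U=\lfloor\log_2(1/w)\rfloor-2$. Then
$1\le U\le\bar U$, $2^{U+1}w\le1/2$ and $w\ge2^{-4U}$. By \eqref{c4},
\[
2s+\sum_{j=1}^U\mu_j\ge U/2 .
\]
If $s>U/72$, then \eqref{eq:random} gives
$\E|B_R|\le e^{-\Lambda U/144}\le2^{-\Lambda U/100}\le w^{\Lambda/400}$.
Otherwise we use $\mu_j\le2s$ to obtain
$\sum_{j=9}^U\mu_j\ge U/2-18s\ge U/4$. Then \eqref{eq:net} yields
\[
\log_2\frac1{|B_{R_0}|^2}
\ge\sum_{j=9}^U\#\{a\in R_0:\beta_a\le2^{8-j}\}
\ge\frac{\Lambda U}4-4U\ge\frac{\Lambda U}8 .
\]
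Thus $|B_R|\le2^{-\Lambda U/16}\le w^{\Lambda/400}$.
\end{proof}

The next lemma passes from test atoms to all signals. Let $dA$ be area
measure and $d\lambda=\frac2\pi\log\frac1{|z|}\,dA$. Green's formula reads
$\int_\T G-G(0)=\int_\D\partial\dbar G\,d\lambda$. If $u$ is a scalar or
vector function analytic near $\overline\D$, and $\varphi$ is smooth and
subharmonic with $0\le\varphi\le1$, then
\begin{equation}\label{eq:uchi}
\int|u'|^2d\lambda\le\|u\|^2,\qquad
\int|u|^2\,\partial\dbar\varphi\,d\lambda\le e\|u\|^2 .
\end{equation}
The first inequality is Green's formula for $|u|^2$. The second, which is
Uchiyama's lemma, follows from Green's formula and
$\partial\dbar(e^\varphi|u|^2)
=e^\varphi(|u|^2\partial\dbar\varphi+|u'+u\,\partial\varphi|^2)$.

\begin{lemma}\label{lem:wolff}
Let $v=(v_j)$ be a finite vector of functions analytic near
$\overline\D$. Suppose that $w=|v|^2$ is positive on $\overline\D$ and
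equals one on $\T$. Let $\alpha>0$, and let $B$ be a random finite
Blaschke product, taking finitely many values, with
$\E|B|\le2w^{\alpha+3}$ in $\D$. Then for all $y\in H^2$,
\[
\E\|M_B^*y\|^2\le\Big(1+\frac{441}\alpha\Big)\sum_j\|M_{v_j}^*y\|^2 .
\]
\end{lemma}

\begin{proof}
By continuity we may take $y$ to be a polynomial. For vectors, write
$(x|x')=\sum_jx_j\bar x'_j$ and
$x\wedge x'=(x_ix'_j-x_jx'_i)_{i<j}$. We use Lagrange's identity
$(x_1\wedge x_2|x_3\wedge x_4)=(x_1|x_3)(x_2|x_4)-(x_1|x_4)(x_2|x_3)$.

\emph{Step 1: splitting the signal.} Let $g_j=M_{v_j}^*y$, the analytic
part of $\bar v_jy$. On $\T$ we have $\bar y\,v=\bar g+h$, where $h$ is
analytic near $\overline\D$ and $h(0)=0$. Put $q=v\wedge h$, which is
analytic. Taking the inner product and the wedge product with $v$ gives
\[
\bar y=(\bar g|v)+(h|v),\qquad q=-v\wedge\bar g\qquad\text{on }\T .
\]
Set $\gamma_1=\|(\bar g|v)\|_{L^2(\T)}$ and $\gamma_2=\|q\|$. By
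Lagrange's identity,
\begin{equation}\label{eq:pyth}
\gamma_1^2+\gamma_2^2=\|g\|^2 .
\end{equation}
The function $\xi=(h|v)/w$ is smooth on $\overline\D$ and vanishes at
$0$. Since $\|M_B^*y\|=\sup_u|\int_\T Bu\bar y|$ over polynomials $u$
with $\|u\|\le1$,
\begin{equation}\label{eq:split}
\|M_B^*y\|\le\gamma_1+Q,\qquad Q:=\sup_u\Big|\int_\T Bu\xi\Big| .
\end{equation}
Although $h$ may be as large as $y$, we shall bound $Q$ in terms of $q$
alone.

\emph{Step 2: an area integral.} Put $\omega=v\wedge v'$. Then
\[
\dbar\xi=\frac{(h|v')w-(h|v)(v|v')}{w^2}=\frac{(q|\omega)}{w^2}.
\]
Green's formula gives
$\int_\T Bu\xi=\int\partial\big(Bu\,(q|\omega)w^{-2}\big)d\lambda$.
Because $\partial\bar\omega=0$,
\begin{equation}\label{eq:four}
\Big|\int_\T Bu\xi\Big|\le\int\frac{|\omega|}{w^2}
\Big(|B||u'||q|+|B'||u||q|+2|B||u||q|\frac{|\partial w|}w
+|B||u||q'|\Big)d\lambda .
\end{equation}

\emph{Step 3: estimates uniform in $u$.} Since
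$\partial\dbar\log w=|\omega|^2/w^2$, we have
\[
\partial\dbar w^\alpha
=\alpha w^{\alpha-2}\big(|\omega|^2+\alpha|\partial w|^2\big).
\]
For $t>0$ we also have
$\partial\dbar(|B|^2+t)^{1/2}\ge|B'|^2/\big(4(|B|^2+t)^{1/2}\big)$. Apply
\eqref{eq:uchi} with $\varphi=w^\alpha$, with $\varphi=w$, and with
$\varphi=((|B|^2+t)/(1+t))^{1/2}$, and let $t\downarrow0$. For every
scalar or vector $G$ analytic near $\overline\D$, this gives
\begin{equation}\label{eq:carl}
\int|G|^2w^{\alpha-2}|\omega|^2d\lambda\le\frac e\alpha\|G\|^2,\qquad
\int|G|^2\frac{|\partial w|^2}wd\lambda\le e\|G\|^2,\qquad
\int|G|^2\frac{|B'|^2}{|B|}d\lambda\le4e\|G\|^2 .
\end{equation}
Define
\[
J_1=\int|B|\,|q|^2|\omega|^2w^{-5}d\lambda,\qquad
J_2=\int|B|\,|q'|^2w^{-\alpha-2}d\lambda .
\]
Apply Cauchy--Schwarz to the four terms of \eqref{eq:four}, splitting off
respectively the factors
\[
|u'|,\qquad |u||B'||B|^{-1/2},\qquad |u||\partial w|w^{-1/2},\qquad
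|u||\omega|w^{\alpha/2-1}.
\]
Using \eqref{eq:uchi}, \eqref{eq:carl}, $|B|\le1$ and $w\le1$, we obtain
\[
Q\le(1+2\sqrt e+2\sqrt e)J_1^{1/2}+(e/\alpha)^{1/2}J_2^{1/2}
\le8J_1^{1/2}+(e/\alpha)^{1/2}J_2^{1/2}.
\]

\emph{Step 4: averaging.} The integrals $J_1$ and $J_2$ are linear in
$|B|$, and $q$ does not depend on $B$. The hypothesis, together with
\eqref{eq:carl} and \eqref{eq:uchi}, gives
$\E J_1\le2e\gamma_2^2/\alpha$ and $\E J_2\le2\gamma_2^2$. Hence
$(\E Q^2)^{1/2}\le9(2e/\alpha)^{1/2}\gamma_2\le21\alpha^{-1/2}\gamma_2$.
By \eqref{eq:split} and \eqref{eq:pyth},
\[
(\E\|M_B^*y\|^2)^{1/2}\le\gamma_1+21\alpha^{-1/2}\gamma_2
\le(1+441/\alpha)^{1/2}\|g\| .\qedhere
\]
\end{proof}

To prove Theorem~\ref{thm:round}, take $v$ from \eqref{eq:factor} and
$B=B_R$. Constraint \eqref{c3} gives $w>0$, and Lemma~\ref{lem:point}
gives $\E|B|\le2w^{\alpha+3}$. Lemma~\ref{lem:wolff}, with
\eqref{eq:proj} and \eqref{eq:factor}, is then the operator inequality.
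Taking its trace against $Y_S$ and using \eqref{eq:cond} and \eqref{c2}
gives the bound on $\E f(S\cup R)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Every successful run is accurate and sparse.} At termination,
$m'_a\le m_a+\delta\le1/\Lambda$ for $a\notin S$. So
Theorem~\ref{thm:round} applies to $(m',X)$. The variance of $|R_1|$ is
at most $L$, and therefore
\[
\E\Psi\le1+\eps_0+1/L\le1+2\eps_0 .
\]
No decision in Algorithm~\ref{alg:round} increases the conditional
expectation of $\Psi$. The output thus has
$f(S\cup R)\le(1+2\eps_0)F$ and $|R_1|\le3L$. Also
$|S|\le(k+1)/\delta=2L$ and $|R_0|\le L$. The output has at most
$6L=O(k/\eps)$ nodes.

\emph{A run succeeds if $F\ge f_k^*+\eps_02^{-\ell}$.} By
Lemma~\ref{lem:valid}, the compact convex set
$\{m'':(m'',X)\in\mathcal C(S,F)\text{ for some }X\}$ contains $m^*$,
whatever the active set $S$ is. Let $\hat m$ be the exact projection of
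$m$ onto it. Every point $m''$ of the set satisfies
\[
\|m''-\hat m\|^2\le\|m''-m\|^2-\|\hat m-m\|^2 .
\]
Taking $m''=m'$ gives $\|m'-\hat m\|^2\le\eta$. Taking $m''=m^*$ and
using $\|\hat m-m^*\|\le2k+1$ then gives
\begin{align*}
\|m'-m^*\|^2
&\le\|m-m^*\|^2-\|m'-m\|^2+2\eta+2(2k+1)\sqrt\eta\\
&\le\|m-m^*\|^2-\|m'-m\|^2+\delta^2/2 .
\end{align*}
Each round that does not terminate reduces $\|m-m^*\|^2$ by at least
$\delta^2/2=1/(8\Lambda^2)$. The initial value is at most $k$, so there
are at most $8\Lambda^2k$ such rounds.

\emph{The approximation factor.} Consider the first threshold
$F\ge f_k^*+\eps_02^{-\ell}$ tried by TRUNCATE. If $f_k^*>0$, then
$f_k^*\ge2^{-\ell}$ and $F\le(1+\eps_0)^2f_k^*$. Hence
\[
f(\hat S)\le(1+2\eps_0)(1+\eps_0)^2f_k^*\le(1+\eps)f_k^* .
\]
If $f_k^*=0$, then $F=\eps_02^{-\ell}$. So $f(\hat S)<2^{-\ell}$, which
forces $f(\hat S)=0$.

\emph{Running time.} There are $O(\ell/\eps+\eps^{-1}\log(8/\eps))$
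thresholds and $O(k/\eps^2)$ rounds for each. Write ``poly'' for a
polynomial in the input length and $1/\eps$. We use two standard results.
\begin{itemize}
\item[(a)] Let a compact convex set have a polynomial-time separation
oracle, lie in a ball of radius $r_1$ about the origin, and contain some
ball of radius $r_0$. The ellipsoid method, with bisection on the
objective, finds a rational point of the set that minimizes a given
convex quadratic to within $\eta$. The time is polynomial in the data
size and $\log(r_1/(r_0\eta))$ \cite[Ch.~3]{gls}.
\item[(b)] For polynomials in a fixed number of real variables, one can
list the realizable strict sign conditions, with a rational point for
each. The time is polynomial in their number, degrees and bit lengths
\cite{bpr}.
\end{itemize}

Use $m$ and the real and imaginary parts of the Hermitian matrix
$(X_{ab})$ as coordinates. The Gram matrix of the $\kappa_a$, and the
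coefficient matrix in Lemma~\ref{lem:valid}, are positive definite
rational matrices of polynomial bit length. Their eigenvalues therefore
lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The bound
$0\preceq X\preceq I$ gives $r_1=2^{\mathrm{poly}}$. When
$F\ge f_k^*+\eps_02^{-\ell}$, Lemma~\ref{lem:valid} gives
$r_0=2^{-\mathrm{poly}}$. We use these radii, and the same working
precision, in all rounds and for all $F$. We report failure if no
feasible point is found.

Constraints \eqref{c1} and \eqref{c2} are separated by rational linear
algebra. Suppose that they hold. Each $\mu_j$ is then upper
semicontinuous in $z$, so the set of $z\in\D$ violating \eqref{c3} or
\eqref{c4} is open. If it is nonempty, it contains a point on none of the
$N\bar U$ circles $\beta_a(z)=2^{-j}$. List the strict sign conditions of
these circles by (b). On each, all $\mu_j$ are constant. After
multiplication by $|D(z)|^2$, the failure of a constraint becomes one
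strict polynomial inequality of degree $O(N)$ in
$(\operatorname{Re}z,\operatorname{Im}z)$. By (b) we can find a rational
violating $z$ of polynomial size, or certify that none exists. The
constraint at that $z$ is a separating linear inequality. So
Step~\ref{step:proj} takes polynomial time.

Finally, $f(S\cup R)$ is an explicit rational linear combination of the
$N^2$ products $\overline{B_R(a)}B_R(a')$, $a,a'\in Z$. Let $\tilde p_c$
be the current conditional probability that $c\in R$. Then
\[
\E\,\overline{B_R(a)}B_R(a')=\prod_{c\in Z\setminus S}
\big(1-\tilde p_c+\tilde p_c\,\overline{b_c(a)}\,b_c(a')\big).
\]
The expectation of the second term of $\Psi$ follows from the conditional
mean and variance of $|R_1|$. Algorithm~\ref{alg:round} therefore runs in
polynomial time as well. \qed

\subsection{Proofs of the Corollaries}

We record a contour formula. Let $x\in K_S$ and $B=B_S$. Since
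$x\perp BH^2$, the function $x^\#=\bar zB\bar x$ on $\T$ extends to a
rational function analytic near $\overline\D$, with $\|x^\#\|=\|x\|$. For
$u$ analytic near $\overline\D$,
\begin{equation}\label{eq:contour}
\la u,x\ra=\frac1{2\pi i}\oint_\T\frac{u\,x^\#}B\,dz .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Let $x\in K_S$, with $|S|\le k$, be a best fit on the record. Put
$r=(1+\rho)/2$. On $|z|=r$ we have
$|b_a(z)|\ge(r-\rho)/(1-r\rho)=1/(2+\rho)\ge1/3$. Apply
\eqref{eq:contour} to $z^nu$ and move the contour to $|z|=r$. This gives
\[
|\la z^nu,x\ra|\le3^kr^n\|u\|\|x\|\le\chi\|u\|\|x\| .
\]
So the part of $x$ beyond the record has norm at most $\chi\|x\|$. The
part on the record is an orthogonal projection of $y$, and hence
$\|x\|^2\le\|y\|^2/(1-\chi^2)\le\frac43\|y\|^2$. For $y$ padded with
zeros, it follows that $f_k^*\le\sigma^2+\frac43\chi^2\|y\|^2$. Apply
Theorem~\ref{thm:main} and restrict the fit to the record.
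\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adi}]
Define $\mathcal Vx=\sum_{t\ge0}z^t(I-T^*T)^{1/2}T^tx$. A telescoping sum
shows that $\mathcal V$ is an isometry into vector-valued $H^2$.
Componentwise, $\mathcal VT=M_z^*\mathcal V$. Since
$b_a(M_z^*)=M_{b_{\bar a}}^*$, we obtain
$\|B_S(T)x\|=\|M_{B_{\bar S}}^*\mathcal Vx\|$, where $\bar S$ is the set
of conjugates. Apply Theorem~\ref{thm:main} to the nodes $\bar Z$, taking
as signals the components of $\mathcal Vx$ for all columns $x$ of $V$.
The correlation matrix is rational, because
\[
\Gamma_{ab}=\tr\big(V^*(I-\bar bT^*)^{-1}(I-T^*T)(I-aT)^{-1}V\big).
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cs}}

Here $\lesssim$ hides absolute constants. The first part of the next
lemma is a Bernstein inequality of the type due to Pekarskii. We prove it
by Dyn'kin's method of area integrals \cite{dynkin}.

\begin{lemma}\label{lem:bern}
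If $S\subset Z$ and $x\in K_S$, then
$\|x\|_\A\lesssim\sqrt{|S|}\,\|x\|$. If $g$ is a standard complex
Gaussian vector in $K_Z$, then $\E\|g\|_*\lesssim\sqrt{\log(2N)}$.
\end{lemma}

\begin{proof}
A Blaschke product $B$ of degree $j\ge1$ satisfies
\begin{equation}\label{eq:area}
\int_\D\Big(\frac{1-|B|^2}{1-|z|^2}\Big)^2dA\lesssim j .
\end{equation}
Indeed, the integrand is bounded on $|z|\le1/2$. Elsewhere we combine
$1-|B(re^{i\phi})|^2\le2\int_r^1|B'(te^{i\phi})|\,dt$ with Hardy's
inequality on each radius, and use $\int_\D|B'|^2dA=\pi j$.

Let $B=B_S$ and $\Omega=\{z\in\D:|B(z)|<1/2\}$. The function equal to
$4\bar B$ on $\Omega$ and to $1/B$ elsewhere in $\overline\D$ is
Lipschitz. By \eqref{eq:contour} and Stokes' theorem,
$\la u,x\ra=\frac4\pi\int_\Omega ux^\#\overline{B'}\,dA$ for $u\in K_Z$.
Hence
\[
|\la u,x\ra|\lesssim\|u\|_*
\Big(\int_\D|x^\#|^2|B'|^2(1-|z|^2)\,dA\Big)^{1/2}
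\Big(\int_\Omega\frac{dA}{(1-|z|^2)^2}\Big)^{1/2}.
\]
The first integral is $\lesssim\|x\|^2$, by \eqref{eq:uchi} with
$\varphi=|B|^2$ and the bound $1-|z|^2\le2\log(1/|z|)$. The second is
$\lesssim|S|$ by \eqref{eq:area}. Duality gives the first claim.

For an integer $p\ge2$, apply the point evaluation bound in the Bergman
space with kernel $(1-z\bar\zeta)^{-p}$ to $g^p$. It gives
\[
\|g\|_*^{2p}\le\frac{p-1}\pi\int_\D
\frac{|\la g,e_z\ra|^{2p}}{(1-|z|^2)^2}\,dA .
\]
The variable $\la g,e_z\ra$ is complex Gaussian with variance
$1-|B_Z(z)|^2\le1$. By \eqref{eq:area},
$\E\|g\|_*^{2p}\lesssim p\cdot p!\,N$. Take $p=\lceil\log N\rceil+2$.
\end{proof}

We use the following deviation inequality \cite{lmpv}. Let $G$ have $n$
rows of independent real $N(0,1/n)$ entries, and let $\mathcal T$ be a
subset of the Euclidean unit ball. With probability at least
$1-2e^{-t^2}$,
\[
\sup_{x\in\mathcal T}\big|\|Gx\|-\|x\|\big|\lesssim
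n^{-1/2}\Big(\E\sup_{x\in\mathcal T}|\la g,x\ra|+t\Big),
\]
where $g$ is a standard Gaussian vector. Apply this to
$\sqrt2\operatorname{Re}\Phi$ and $\sqrt2\operatorname{Im}\Phi$, viewing
$K_Z$ as a real space, with
$\mathcal T=\{x:\|x\|\le1,\ \|x\|_\A\le\sqrt K\}$. By
Lemma~\ref{lem:bern}, the expectation is $\lesssim\sqrt{K\log(2N)}$. Take
$t$ to be a small multiple of $\sqrt n$. With the stated probability,
\begin{equation}\label{eq:rip}
\big|\|\Phi x\|-\|x\|\big|\le\tfrac12\max\{\|x\|,\ \|x\|_\A/\sqrt K\}
\qquad\text{for all }x\in K_Z .
\end{equation}

We show by induction that $\|x_t-x^*\|\le\Delta_t$. For $t=0$,
\eqref{eq:rip} gives $\|x^*\|\le2\|\Phi x^*\|\le\Delta_0$. Assume the
bound at step $t$. Then $h^*=x^*-x_t$ has $\|h^*\|_\A\le\tau$, so it is
feasible in the forward step, with residual at most $\nu$.

Since $\|x\|\le\|x\|_\A$, inequality \eqref{eq:rip} shows that the image
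of the feasible set under $\Phi$ has diameter at most $3\tau$. After $j$
conditional gradient steps, the objective gap is at most
$2(3\tau)^2/(j+2)$ \cite{jaggi}. The squared residual at $h$ is therefore
at most $\nu^2+\tau^2/K=\nu^2+(\Delta_t/10)^2$. It follows that
\[
\|\Phi(h-h^*)\|\le2\nu+\Delta_t/10,\qquad
\|h-h^*\|_\A/\sqrt K\le\Delta_t/5 .
\]
If $\|h-h^*\|>\Delta_t/5$, then \eqref{eq:rip} gives
$\|h-h^*\|\le2\|\Phi(h-h^*)\|$. In either case,
$\|h-h^*\|\le4\nu+\Delta_t/5$.

Because $x^*$ uses $k$ nodes, Theorem~\ref{thm:main} gives
$\|x_{t+1}-\tilde x\|\le\sqrt2\,\|\tilde x-x^*\|$. Thus
\[
\|x_{t+1}-x^*\|\le(1+\sqrt2)\Big(4\nu+\frac{\Delta_t}5
+\frac{\Delta_t}{200}\Big)\le10\nu+\frac{\Delta_t}2=\Delta_{t+1}.
\]
The recursion for $\Delta_t$ gives $\Delta_t\le2^{-t}\Delta_0+20\nu$. The
bound on the number of nodes is that of Theorem~\ref{thm:main}. \qed

\end{document}
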